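# EWD: Equilibrium-Weight Descent and the Optimal Number of Weight Updates in Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Many gradient methods for multi-objective optimization (MOO) descend a weighted sum of the objectives. They differ in how often the weights change: never in linear scalarization, at every step in the multiple-gradient descent algorithm (MGDA), and once per period in periodic stochastic multi-gradient descent (PSMGD). We determine how often the weights must change to reach an $\epsilon$-Pareto stationary point at which no objective is worse than at the start. Let $N=L\Delta/\epsilon^2$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gaps, so that MGDA uses $O(N)$ weight updates. For any fixed number $S\ge3$ of non-convex objectives and any budget of $Q\ge\mathrm{poly}(N)$ backpropagations, we prove that the optimal number of weight updates is

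$$\Theta\Big(\sqrt N\log N+\frac{N}{\log Q}\Big).$$

For two objectives the second term disappears. Thus schedules with almost quadratically fewer updates than MGDA always exist, but from three objectives on, a polynomial budget saves only a logarithmic factor. Saving a polynomial factor is PPAD-hard even when the objectives are given as programs. The upper bound is attained by a new algorithm, Equilibrium-Weight Descent (EWD), which chooses each weight vector as a fixed point. The lower bounds cover randomized methods and all step sizes up to $1/L$.

## 1 Introduction

A single model is often trained on several losses at once, as in multi-task learning or training on a mixture of data sources. This leads to the multi-objective optimization (MOO) problem

$$\min_{x\in\mathbb R^d}\ \mathbf F(x):=[f_1(x),\dots,f_S(x)].$$

Linear scalarization (LS) fixes a weight vector and runs gradient descent on the weighted sum. It is cheap, but it may improve one objective at the expense of another. MGDA recomputes the weights at every step so that all objectives decrease, and it pays $S$ backpropagations per step. Xu et al. (2025) observed that these weights tend to move slowly. Their algorithm PSMGD recomputes them once every $R$ steps, and they measure its cost by the number of backpropagations.

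The period $R$ interpolates between MGDA and LS. However, the non-convex analysis of PSMGD controls only the norm of the weighted gradient, a guarantee that constant weights also have. It does not say for which periods the protection of each objective survives. This leaves a basic question: *How many times must the weights change to reach a Pareto stationary point without harming any objective, and how many backpropagations does it take to find such weights?*

We answer it up to constant factors for every fixed number of objectives. Call a run of steps with constant weights a *stage*. Our contributions are as follows (see Table 1).

- We show that for every period there are constant weights under which no objective has increased at the end of the period. The resulting algorithm, EWD, needs $O(\sqrt N\log N)$ stages where MGDA needs $O(N)$.
- We prove that $\Omega(\sqrt N\log N)$ stages are necessary, even for two fully known objectives on $\mathbb R^2$.
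- We prove that with three objectives, any method using $Q$ backpropagations needs $\Omega(N/\log Q)$ stages, and that EWD matches this trade-off. The gap between the schedules that exist and those that can be found efficiently opens exactly at $S=3$.

**Table 1:** Stages needed to reach an $\epsilon$-Pareto stationary point that harms no objective.

| Convexity | Objectives | Backpropagations $Q$ | Stages | Source |
|---|---|---|---|---|
| Non-convex | any $S$ | $O(SN)$ | $O(N)$ | MGDA |
| Convex | any $S$ | unlimited | $1$ | Proposition 3.3 |
| Non-convex | any $S\ge2$ | unlimited | $\Theta(\sqrt N\log N)$ | Theorem 3.4 |
| Non-convex | $S=2$ | $\ge CN^{3/2}$ | $\Theta(\sqrt N\log N)$ | Theorem 3.4 |
| Non-convex | fixed $S\ge3$ | $\ge(86SN)^{2S}$ | $\Theta(\sqrt N\log N+N/\log Q)$ | Theorem 3.4 |

## 2 Related works

**1) LS.** Minimizers of weighted sums miss the non-convex parts of a Pareto front, and Hu et al. (2023) show that this occurs in linear multi-task models. Nevertheless, static weights are competitive in experiments (Kurin et al. 2022; Xin et al. 2022). We study the points that gradient descent reaches in finite time, which can differ greatly from minimizers.

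**2) Gradient Manipulation Methods.** MGDA (Fliege and Svaiter 2000; Désidéri 2012) decreases every objective and reaches $\epsilon$-stationarity in $O(N)$ steps (Fliege, Vaz, and Vicente 2019). Infrequent weight updates were tested by Navon et al. (2022) and analyzed by Xu et al. (2025); see also the survey of Jiang et al. (2027). Das et al. (2026) study the update frequency in bilevel data mixing with strongly convex losses. For linear objectives, finding one common descent direction is a linear separability problem, whose matrix-vector complexity is treated by Kornowski and Shamir (2024) and Karmarkar, O'Carroll, and Sidford (2026). For our problem, we know of no earlier $o(N)$ upper bound on the number of stages, and of no lower bound that grows with $N$.

**3) Fixed Points and Control.** Our existence argument is the classical one for market equilibria (Gale 1955; Nikaido 1956), with weights as prices and loss changes as excess demands. The complexity theory of fixed points goes back to Hirsch, Papadimitriou, and Vavasis (1989) and Papadimitriou (1994). We use the hardness of the planar Sperner problem (Friedl et al. 2005; Chen and Deng 2009). The idea that an unstable system needs a minimum rate of feedback is familiar in control theory (Nair and Evans 2004). In our construction the dynamics are noiseless and fully observed, and the need for frequent feedback is computational.

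## 3 Equilibrium-weight descent

We first define the problem and examine an example. We then present EWD and the matching bounds. The longer proofs are in the appendix.

### 3.1 Preliminaries of MOO

Let $\Lambda$ be the probability simplex in $\mathbb R^S$, and let $G(x,\lambda)=\sum_s\lambda_sf_s(x)$. Gradients are taken in $x$, and a starting point $x_0$ is given.

**Assumption 3.1 (Smoothness).** Each $\nabla f_s$ is $L$-Lipschitz.

**Assumption 3.2 (Bounded gaps).** For each $s$, $f_s(x_0)-\inf f_s\le\Delta$.

**Definition 1 (Stationary and harm-free points).** A point $x$ is *$\epsilon$-Pareto stationary* if $\min_{\lambda\in\Lambda}\|\nabla G(x,\lambda)\|\le\epsilon$. It is *harm-free* if $f_s(x)\le f_s(x_0)$ for all $s$.

**Definition 2 (Schedule).** A *schedule* is a sequence $(\eta_t,\lambda_t)_{0\le t<T}$ with $0<\eta_t\le1/L$ and $\lambda_t\in\Lambda$. It generates the iterates

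$$x_{t+1}=x_t-\eta_t\nabla G(x_t,\lambda_t).$$

A *stage* is a maximal run of consecutive steps with the same $\lambda_t$. The schedule is *successful* if $x_T$ is harm-free and $\epsilon$-Pareto stationary.

Success constrains only the final point. MGDA with step $1/L$ is successful within $2N$ steps, because each step from a non-stationary point lowers every objective by more than $\epsilon^2/(2L)$.

**Definition 3 (Re-weighting complexity).** One *backpropagation* at $(x,\lambda)$ returns $\mathbf F(x)$ and $\nabla G(x,\lambda)$. A *method with budget $Q$* makes at most $Q$ backpropagations at points of its choice and outputs a schedule with $T\le Q$. Let $K_S(N,Q)$ be the least $K$ for which some randomized method with budget $Q$ outputs a successful schedule with at most $K$ stages, with probability at least $2/3$, on every instance in every dimension.

Trial runs and weight sweeps are allowed. They count toward $Q$ but not toward $K$. Replacing $f_s(x)$ by $f_s(\sqrt{\Delta/L}\,x)/\Delta$ shows that $L,\Delta,\epsilon$ matter only through $N=L\Delta/\epsilon^2$.

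### 3.2 A pedagogical example

Xu et al. (2025) motivate dynamic weights with the Fonseca problem

$$f_1(x)=1-e^{-\|x-a\|^2},\qquad f_2(x)=1-e^{-\|x+a\|^2},\qquad\|a\|=1.$$

Its Pareto set is the segment $[-a,a]$ and its front is non-convex. In their experiment, random static weights reach only the two ends.

*Observation 1: Static weights and a finite horizon cover the whole front.* With weights $(\lambda,1-\lambda)$ and step $1/2$,

$$x_{t+1}=x_t-\lambda e^{-\|x_t-a\|^2}(x_t-a)-(1-\lambda)e^{-\|x_t+a\|^2}(x_t+a).$$

The iterates stay in $\mathrm{conv}\{x_0,a,-a\}$, where both exponentials are at least some $\pi_0>0$. Hence the distance to the segment shrinks by a factor $1-\pi_0$ per step. For $\lambda=1$ and $\lambda=0$ the iterates approach $a$ and $-a$ at the same rate. Since $x_T$ is continuous in $\lambda$, every Pareto optimal point is within $O((1-\pi_0)^T)$ of $x_T$ for some static $\lambda$.

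*Observation 2: The argument is topological.* The good weights may form a very thin set that random sampling misses. With two objectives, bisection finds them. With three or more, the intermediate value theorem must be replaced by Brouwer's theorem, for which there is no comparably fast search.

### 3.3 EWD

Normalize $L=\Delta=1$, so that $\epsilon=N^{-1/2}$. Fix a point $x$ and a period $R$. The *rollout* of $\lambda$ is

$$x^0=x,\qquad d^i=\nabla G(x^i,\lambda),\qquad x^{i+1}=x^i-d^i.$$

Define its loss change, progress and imbalance by

$$Z(\lambda)=\mathbf F(x^R)-\mathbf F(x),\qquad P(\lambda)=\tfrac12\sum_{i<R}\|d^i\|^2,\qquad \mathrm{gap}(\lambda)=\max_sZ_s(\lambda)-\langle\lambda,Z(\lambda)\rangle.$$

The descent lemma gives $\langle\lambda,Z(\lambda)\rangle\le-P(\lambda)$. Therefore

$$\max_sZ_s(\lambda)\le\mathrm{gap}(\lambda)-P(\lambda).\tag{1}$$

**Proposition 3.3 (Equilibrium weights).** For every $x$ and $R$, some $\lambda\in\Lambda$ has $\mathrm{gap}(\lambda)=0$. Its rollout lowers every objective by at least $P(\lambda)$. If all objectives are convex, a successful schedule with one stage exists.

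*Proof.* The map $\lambda\mapsto\mathrm{proj}_\Lambda(\lambda+Z(\lambda))$ is continuous, so it has a fixed point. There, $\langle Z(\lambda),\lambda'-\lambda\rangle\le0$ for all $\lambda'\in\Lambda$, which means $\mathrm{gap}(\lambda)=0$. The decrease follows from (1).

For convex objectives the gradient step is nonexpansive, so $\|d^i\|$ is nonincreasing. Take $x=x_0$ and $R=\lceil2N\rceil$. Since $P(\lambda)\le1$, we get $\|d^R\|^2\le2/R\le\epsilon^2$. ∎

Without convexity, the rollout may pass its small-gradient points at times when some objective is above its starting value. EWD therefore lets the period grow in proportion to the progress already made, so that this progress covers any temporary harm.

> **Algorithm 1: Equilibrium-Weight Descent (EWD)**
>
> Input: $x_0$ and a period cap $\bar R\in\{1,2,\dots\}\cup\{\infty\}$. Set $t=0$ and repeat:
>
> 1. Set $R=\max\{1,\min\{\bar R,\lfloor t\epsilon/8\rfloor\}\}$.
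> 2. For rollouts of length $R$ from $x_t$, find $\lambda$ with $\mathrm{gap}(\lambda)\le\epsilon^2/4$. Use bisection if $S=2$ and grid search otherwise.
> 3. If $P(\lambda)\ge R\epsilon^2/2$, append the $R$ steps to the schedule and set $t\leftarrow t+R$.
> 4. Otherwise choose $i<R$ with $\|d^i\|<\epsilon$, append the first $i$ steps, and stop.

### 3.4 Complexity analysis

Below, $c$, $C$, $N_0$ and the constants in $O(\cdot)$ are absolute.

**Theorem 3.4 (Optimal trade-off).** Let $N\ge N_0$.

1. If $S\ge3$ and $Q\ge(86SN)^{2S}$, then
$$c\Big(\sqrt N\log N+\frac N{\log Q}\Big)\le K_S(N,Q)\le C\Big(\sqrt N\log N+\frac{SN}{\log Q}\Big).$$
2. If $S=2$ and $Q\ge CN^{3/2}$, or if $S\ge2$ and $Q=\infty$, then
$$c\sqrt N\log N\le K_S(N,Q)\le C\sqrt N\log N.$$

This follows from the next three theorems.

**Theorem 3.5 (Upper bound).** For $N\ge2$, EWD outputs a successful schedule with at most $5N$ steps and $O(\sqrt N\log N+N/\bar R)$ stages. It uses at most $10N(86SN\,4^{\bar R})^{S-1}$ backpropagations with grid search. For $S=2$, bisection uses $O(N^{3/2})$ backpropagations for every $\bar R$.

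**Theorem 3.6 (Lower bound for all schedules).** For $S\ge2$ and $N\ge N_0$, there is an instance on $\mathbb R^2$ on which every successful schedule has at least $c\sqrt N\log N$ stages.

**Theorem 3.7 (Lower bound under a budget).** For $S\ge3$ and $Q\ge N\ge N_0$, we have $K_S(N,Q)\ge cN/\log Q$. This holds on $\mathbb R^7$, even if each query returns all $S$ gradients and each final objective may exceed its initial value by $c\Delta$.

**Corollary 3.8 (Explicit objectives).** Fix $\vartheta\in(1/2,1)$. Suppose we are given $N$ in unary, and polynomial-time programs that evaluate three objectives on $\mathbb R^7$ and their gradients to any requested number of bits. Under the promise that Assumptions 3.1 and 3.2 hold, listing the steps of a successful schedule with at most $N^\vartheta$ stages is PPAD-hard.

**Remark 3.9 (Periodic methods).** Suppose a method with constant step $\eta$, period $R$ and budget $N\le Q\le e^{cN}$ succeeds on every instance with three objectives. The proof of Theorem 3.7 shows that $\eta LR=O(\log Q)$. This applies to PSMGD with any rule for computing its weights, since exact gradients are a special case of its stochastic oracle.

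**Remark 3.10 (Stable weights need not be reusable).** The instances of Theorem 3.7 have a successful schedule, computable with two backpropagations per step, whose weights always stay within $O(N^{-2})$ of the uniform vector (Appendix A.4). Thus a small variation in the weights does not imply that they can be updated rarely.

## 4 Conclusion

We determined how many weight updates are needed to reach a harm-free Pareto stationary point, for every fixed number of objectives and every budget above a polynomial threshold. The geometry of the objectives forces $\Theta(\sqrt N\log N)$ updates. Any further updates are needed only because long-lasting weights are hard to compute.

The results are worst-case statements about plain gradient steps. The upper bound assumes exact gradients, and its grid search is not intended for practical use with many objectives. The dependence of the trade-off on $S$, the cost of finding static weights in the convex case, and the effect of momentum remain open.

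## Appendix A: Proof

### A.1 Auxiliary Lemmas

**Lemma A.1 (Computing the weights).** Let $L=\Delta=1$ and let $x$ be harm-free. A weight vector with $\mathrm{gap}(\lambda)\le1/(4N)$ can be found with $(86SN\,4^R)^{S-1}$ rollouts. If $S=2$, then $O(R+\log N)$ rollouts suffice.

*Proof.* Smoothness gives $\|\nabla f_s(x)\|^2\le2(f_s(x)-\inf f_s)\le2$. Also $P(\lambda)\le1$, so every rollout has length at most $\sqrt{2RP(\lambda)}\le\sqrt{2R}$. On the ball of this radius around $x$, all gradients have norm at most $3\sqrt R$. Hence $\|Z(\lambda)\|_\infty\le5R$, and the rollouts of $\lambda$ and $\tilde\lambda$ satisfy

$$\|x^{i+1}-\tilde x^{i+1}\|\le2\|x^i-\tilde x^i\|+3\sqrt R\,\|\lambda-\tilde\lambda\|_1.$$

So $Z$ is $9R2^R$-Lipschitz from $\ell_1$ to $\ell_\infty$, and $\mathrm{gap}$ is $21R2^R$-Lipschitz in $\ell_1$.

Let $n=\lceil84SNR2^R\rceil$. The points of $\Lambda$ with coordinates in $\frac1n\mathbb Z$ form an $(S/n)$-net in $\ell_1$. There are at most $(n+1)^{S-1}\le(86SN4^R)^{S-1}$ of them. By Proposition 3.3, one has gap at most $1/(4N)$.

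Now let $S=2$. The vector $(1,0)$ has gap zero if $Z_1\ge Z_2$ there, and $(0,1)$ has gap zero if $Z_2\ge Z_1$ there. Otherwise $Z_1-Z_2$ changes sign. Since $\mathrm{gap}\le|Z_1-Z_2|$, bisection and the Lipschitz bound give the claim. ∎

Next, subdivide a triangle regularly into $M^2$ cells. A *Sperner coloring* gives each grid point a color $s\in\{1,2,3\}$ for which its $s$-th barycentric coordinate is positive. Some cell is then trichromatic. We use two published results.

- **(F1)** A randomized algorithm that finds a trichromatic cell with probability $2/3$ for every Sperner coloring needs $\Omega(\sqrt M)$ color queries (Friedl et al. 2005, Theorem 8).
- **(F2)** If $M=2^k$ and the coloring is given by a circuit, finding a trichromatic cell is PPAD-complete (Chen and Deng 2009).

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero, and let $\mathcal C$ be their convex hull. Place the colored triangle at $\mathcal C/4$, with corner $s$ at $e_s/4$.

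**Lemma A.2 (A smooth Sperner field).** For large $M$, each Sperner coloring defines a map $\Psi:\mathbb R^2\to\mathbb R^2$ such that:

1. $\|\Psi\|\le1$, and $\Psi$ and $D\Psi$ are $CM^2$-Lipschitz. Both can be evaluated at any point with $O(1)$ color queries.
2. If $\|\Psi(w)\|<1/3$, then $w$ lies in a trichromatic cell of the triangle.
3. If $\|w\|\ge1/3$, then $\langle\Psi(w),w\rangle\ge\|w\|/3$.

*Proof.* Extend the grid to the plane. Give each outside grid point $g$ a color $s$ that maximizes $\langle e_s,g\rangle$. Then $\langle e_s,g\rangle\ge\|g\|/2$, and the barycentric coordinate $\frac13+\frac83\langle e_s,g\rangle$ is positive.

For each $s$, a trichromatic cell has a vertex with positive $s$-th barycentric coordinate. No cell crosses a line bounding the triangle, so every trichromatic cell lies inside the triangle.

Let $\Psi_0$ be the piecewise affine map that equals $e_s$ at grid points of color $s$. It is $O(M)$-Lipschitz and has norm at least $1/2$ on every cell that is not trichromatic. If $\|w\|\ge1/3$, the vertices of its cell lie outside $\mathcal C/4$, so $\langle\Psi_0(w),w\rangle\ge\|w\|/2-O(1/M)$.

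Let $\Psi(w)$ be the average of $\Psi_0$ over the axis-parallel square of side $c/M$ centered at $w$, with $c$ so small that $\|\Psi-\Psi_0\|\le1/10$. The partial derivatives of $\Psi$ are averaged difference quotients of $\Psi_0$ at scale $c/M$, so they are $O(M^2)$-Lipschitz. All three claims follow. ∎

### A.2 Proof for the Upper Bound

*Proof of Theorem 3.5.* We show that each pass of the loop starts with

$$f_s(x_t)\le f_s(x_0)-t\epsilon^2/4\quad\text{for all }s.\tag{2}$$

This holds at $t=0$. If Step 3 applies, (1) gives $\max_sZ_s\le\epsilon^2/4-R\epsilon^2/2\le-R\epsilon^2/4$, which preserves (2). Assumption 3.2 then gives $t\le4N$. So the algorithm stops, every period is at most $\max\{1,\sqrt N/2\}$, and the periods sum to at most $5N$.

In Step 4, the index $i$ exists because $P<R\epsilon^2/2$, and $x^i$ is $\epsilon$-Pareto stationary. If $R=1$, then $x^i=x_t$ is harm-free. Otherwise $R\epsilon\le t\epsilon^2/8\le1/2$ and $\|x^i-x_t\|\le\sqrt{2RP}<R\epsilon$. Since $\|\nabla f_s(x_t)\|\le\sqrt2$,

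$$f_s(x^i)-f_s(x_t)\le\sqrt2\,R\epsilon+\tfrac12(R\epsilon)^2\le2R\epsilon\le t\epsilon^2/4.$$

By (2), $x^i$ is harm-free.

At most $16\sqrt N+1$ passes have $t<16\sqrt N$, and at most $4N/\bar R+1$ have $R=\bar R$. Every other pass that continues multiplies $t$ by at least $1+\epsilon/16$, so there are $O(\sqrt N\log N)$ of them. This bounds the number of stages.

A rollout costs $R+1\le2R$ backpropagations. Lemma A.1 and $\sum R\le5N$ give both cost bounds. ∎

*Proof of Theorem 3.4.* The lower bounds are Theorems 3.6 and 3.7. For the upper bound in part 2, take $\bar R=\infty$. For part 1, take $\bar R=\lfloor\log_2Q/(4S)\rfloor\ge1$. Then $4^{\bar R(S-1)}\le\sqrt Q$, and the cost is at most $(86SN)^S\sqrt Q\le Q$. ∎

### A.3 Proof for the Lower Bound on All Schedules

In both lower bounds, $L$ and $\Delta$ are absolute constants, $\epsilon=\sqrt{L\Delta/N}$, and $\kappa=4\epsilon$ is small. Larger $S$ is handled by repeating an objective. For $E>0$, define a ramp $\rho_E$ by

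$$\rho_E(0)=0,\qquad\rho_E'(\tau)=\min\{\kappa,(E+\kappa-\tau)_+\}.$$

Then $\rho_E(\tau)=\kappa\tau$ for $\tau\le E$, $\rho_E\le\kappa E+\kappa^2$, and $\rho_E'$ is $1$-Lipschitz.

The first instance is a long corridor of gates. Passing consecutive gates requires opposite signs of $\lambda_1-\lambda_2$.

*Proof of Theorem 3.6.*

**One gate.** Fix smooth functions on $\mathbb R$, bounded together with their first two derivatives, such that:

- $m=0$ on $[-1,1]$, and $m=1$ outside $(-2,2)$;
- $g$ is nondecreasing, $|g|\le4$, and $g'=1$ on $[-3,3]$;
- $\phi\ge0$ vanishes outside $[3,31]$, equals $1$ on $[13,21]$, and has $|\phi'|\le1/8$;
- $B$ vanishes outside $[0,3]\cup[31,34]$, and $B'=1$ on $[1,2]\cup[32,33]$.

The function $U(a,b)=B(a)m(b)-\phi(a)g(b)$ satisfies:

- **(U1)** $\partial_aU\le1/2$ if $|b|\le1$;
- **(U2)** $\partial_aU=1$ if $a\in[1,2]\cup[32,33]$ and $|b|\ge2$;
- **(U3)** $\partial_bU\le0$ if $|b|\ge2$;
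- **(U4)** $\nabla U=(0,-1)$ if $a\in[13,21]$ and $|b|\le3$.

**The instance.** Let $k_1=1$, $\ell_j=4\kappa k_j$, $k_{j+1}=k_j+34\ell_j=(1+136\kappa)k_j$, and $\sigma_j=(-1)^j$. Let $J$ be the largest index with $E:=k_{J+1}\le1/(4\kappa)$. Then

$$J=\Theta(\kappa^{-1}\log\kappa^{-1})=\Theta(\sqrt N\log N),$$

and $4\kappa\le\ell_j\le1$ for $j\le J$. For $x=(\tau,u)$ and $x_0=0$, set

$$W=-\rho_E(\tau)+\sum_{j=1}^J\kappa\ell_j\,U\Big(\frac{\tau-k_j}{\ell_j},\frac{\sigma_ju}{\ell_j}\Big),\qquad f_1=W-\tanh u,\qquad f_2=W+\tanh u.$$

Gate $j$ is supported on $k_j\le\tau\le k_{j+1}$ and has Hessian of norm $O(\kappa/\ell_j)=O(1)$. So the assumptions hold with $\Delta=2$ and an absolute constant $L\ge1+\sup\|\nabla U\|$. Note that $\mathbf F(x_0)=0$, and that each step moves $\tau$ by at most $\kappa$.

**A successful schedule ends at $\tau>E$.** Suppose $\tau\le1$, or that the point lies in gate $j$ with $|u|\le\ell_j$. By (U1), both objectives have $\partial_\tau f_s\le-\kappa/2<-\epsilon$, so the point is not stationary. If it lies in gate $j$ with $|u|>\ell_j$, then $\tanh\ell_j\ge\frac34\ell_j$ gives

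$$\max_sf_s\ge\ell_j\Big(\frac34-\frac{1+136\kappa}4-\kappa\sup|U|\Big)>0,$$

so the point is not harm-free.

**Each gate forces a sign.** Let $t_j^+$ be the first time with $\tau_t\ge k_{j+1}$, and let $t_j^-$ be the last earlier time with $\tau_t<k_j$. The time intervals $I_j=(t_j^-,t_j^+)$ are disjoint and occur in increasing order. Put $\xi_t=\lambda_{t,1}-\lambda_{t,2}$. We claim that $\sigma_j\xi_t<0$ for some $t\in I_j$.

Suppose not. Write $a_t=(\tau_t-k_j)/\ell_j$, $b_t=\sigma_ju_t/\ell_j$ and $\theta_t=\eta_t\kappa/\ell_j$. For $t\in I_j$,

$$a_{t+1}=a_t+\theta_t(1-\partial_aU),\qquad b_{t+1}\ge b_t-\theta_t\,\partial_bU.$$

One step changes $a$ by at most $1/4$ and lowers $b$ by at most $1/4$.

At the last time in $I_j$ with $a_t\le2$, we have $a_t\in[1,2]$ and $a_{t+1}>a_t$. So $|b_t|<2$ by (U2). By (U3), $b_t\ge-3$ for the rest of $I_j$, and once $b_t\ge2$ it stays so.

Consider the passage from the last time with $a_t\le13$ to the next time with $a_t>21$. If $b_t<2$ throughout it, (U4) makes $b$ rise at least as much as $a$ inside $[13,21]$, hence by more than $7$. This is impossible within $[-3,2)$. So $b_t\ge2$ by the end of this passage.

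At the last time in $I_j$ with $a_t\le33$, we therefore have $a_t\in[32,33]$, $b_t\ge2$ and $a_{t+1}>a_t$. This contradicts (U2).

The claim gives $J$ ordered times at which $\xi_t$ alternates in sign. Hence there are at least $J$ stages. ∎

### A.4 Proof for the Lower Bound under a Budget

The second instance has an unstable variable $p$, which the weights must balance while a slow clock $\tau$ runs out. A variable $q$ tracks the current weights. A variable $w$ repeatedly measures and amplifies the imbalance, and then pushes $p$ by a multiple of $\Psi(w)$. Constant weights can keep the balance only if $w$ lands in a trichromatic cell.

**The instance.** Take a Sperner coloring and its field $\Psi$. Choose an integer $h=O(\log(MN))$ such that $\delta:=e^{-h}$ satisfies $\delta\le\kappa^2$ and both $\Psi$ and $D\Psi$ are $\delta^{-1}$-Lipschitz. Put $E=1/(100\kappa)$ and $H=2h+7$.

Let $\alpha,\beta,\gamma:\mathbb R\to[0,1]$ be $H$-periodic, with first and second derivatives bounded by absolute constants, and given on one cycle as follows.

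| Phase | Function | Zero outside | Equal to 1 on |
|---|---|---|---|
| damp | $\alpha$ | $[0,h+2]$ | $[1,h+1]$ |
| amplify | $\beta$ | $[h+2,2h+4]$ | $[h+3,2h+3]$ |
| push | $\gamma$ | $[2h+4,2h+7]$ | $[2h+5,2h+6]$ |

Let $x=(p,q,v,\tau)\in\mathbb R^2\times\mathbb R^2\times\mathbb R^2\times\mathbb R$ and $x_0=0$. Write $w=v/\delta$ and $r=\tau/\kappa$. Let $\chi(p,q,w)$ be a fixed compactly supported $C^2$ function that equals $1$ when $\|p\|,\|q\|,\|w\|\le3$. For $s=1,2,3$, define

$$f_s=\langle e_s,p-q\rangle-\tfrac12\|p\|^2+15\,\mathrm{dist}(p,1.2\,\mathcal C)^2+15\|q\|^2-\rho_E(\tau)+\delta^2\chi V,$$

$$V=15\alpha(r)\|w\|^2+\tfrac{15}2\beta(r)(\|w\|^2-1)^2-\delta^5\langle w,p-30q\rangle-\delta^3\gamma(r)\langle p,\Psi(w)\rangle.$$

In the variables $(p,q,w,r)$, the function $\chi V$ has bounded values and a bounded, Lipschitz gradient, all with absolute constants. So $\delta^2\chi V$ and its gradient in $(p,q)$ are $O(\delta^2)$. Its gradient in $v$ is $O(\delta)$, its derivative in $\tau$ is $O(\delta^2/\kappa)$, and its gradient in $x$ is $O(1)$-Lipschitz.

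The assumptions therefore hold with absolute constants $\Delta$ and $L$. We take $L\ge1000$, so that $\eta_t\le10^{-3}$. Again $\mathbf F(x_0)=0$.

Call a schedule *acceptable* if $x_T$ is $\epsilon$-Pareto stationary and $\max_sf_s(x_T)\le1/20$. Every successful schedule is acceptable. Put $\xi_t=\sum_s\lambda_{t,s}e_s\in\mathcal C$.

**Lemma A.3 (Dynamics).** An acceptable schedule has a first time $T_0\le T$ with $\tau_{T_0}>E$. For $t\le T_0$, we have $p_t\in1.1\,\mathcal C$, $\|q_t\|\le0.1$ and $\|w_t\|\le2$. For $t<T_0$,

$$r_{t+1}=r_t+\eta_t(1+O(\delta)),\tag{3}$$

$$p_{t+1}=p_t+\eta_t\big(p_t-\xi_t+\delta^5\gamma(r_t)\Psi(w_t)+O(\delta^7)\big),\tag{4}$$

$$q_{t+1}=q_t+\eta_t\big(\xi_t-30q_t+O(\delta^7)\big),\tag{5}$$

$$w_{t+1}=\mu_tw_t+\eta_t\big(\delta^5(p_t-30q_t)+\gamma(r_t)\,O(\delta^2)\big),\tag{6}$$

where $\mu_t=1-30\eta_t\alpha(r_t)+30\eta_t\beta(r_t)(1-\|w_t\|^2)\ge0.9$.

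*Proof.* For $\tau\le E$, all objectives have $\partial_\tau f_s=-\kappa(1+O(\delta))$. This rules out stationarity there and proves (3).

Let $\bar p_t$ be the projection of $p_t$ onto $1.2\,\mathcal C$. At all times,

$$p_{t+1}-\bar p_t=(1-30\eta_t)(p_t-\bar p_t)+\eta_t(p_t-\xi_t+O(\delta^2)),$$

$$q_{t+1}=(1-30\eta_t)q_t+\eta_t(\xi_t+O(\delta^2)).$$

If $\|p_t-\bar p_t\|\le0.1$, then $\|p_t-\xi_t\|\le2.3$. Induction gives $\|p_t-\bar p_t\|\le0.1$ and $\|q_t\|\le0.1$ for all $t$.

Let $\Gamma(p)=\max_s(-2\langle e_s,p\rangle)$, so that $\{\Gamma\le k\}=k\mathcal C$. We have $\Gamma(p_t)\le1.4$, and one step changes $\Gamma$ by less than $0.1$. Suppose $1.1\le\Gamma(p_t)\le1.2$. Then $\bar p_t=p_t$, and the maximizing $s$ has $-2\langle e_s,p_t-\xi_t\rangle\ge0.1$, so $\Gamma$ increases. Thus once $\Gamma(p_t)\ge1.1$, this remains true up to time $T$.

In that case $p_T=ku$ with $k\in[1.1,1.4]$ and $u\in\partial\mathcal C$. As $u$ is a convex combination of the $e_s$, we have $\max_s\langle e_s,u\rangle\ge\|u\|^2\ge1/4$. The terms in $q$ contribute at least $-1/60$. Therefore

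$$\max_sf_s(x_T)\ge\frac{k-k^2/2}4-\frac1{60}-\frac1{100}-O(\kappa^2)>\frac1{20}.$$

This contradicts acceptability, so $p_t\in1.1\,\mathcal C$ at all times.

As long as $\|w_t\|\le2$, the cutoff and the distance term are inactive, and differentiation gives (4)–(6). We have $\|\mu_tw_t\|\le\max\{1,\|w_t\|\}$. Hence $\max\{1,\|w_t\|\}$ grows by $O(\eta_t\delta^2)$ per step, and by $O(h\delta^2)$ per cycle. Each damping phase brings $\|w_t\|$ from at most $2$ to below $1$. By induction, $\|w_t\|\le2$ up to time $T_0$. ∎

**Lemma A.4 (A long stage solves the Sperner problem).** Let $k\ge0$ be an integer with $(k+5)H\le E/\kappa$. Suppose an acceptable schedule has constant weights on all steps $t<T_0$ with $kH\le r_t<(k+5)H$. Then $\|\Psi(w_t)\|<1/3$ for some $t<T_0$.

*Proof.* Suppose not. Measure $r$ from $kH$, and let $t_1,\dots,t_5$ be the first times at which $r_t$ reaches

$$h/2,\qquad h+1,\qquad2h+4,\qquad H,\qquad5H.$$

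By (3), within these five cycles, sums of step sizes and differences of $r$ agree up to $O(h\delta)$.

Let $\xi$ be the constant value of $\xi_t$. Put $y_t=p_t-\xi$ and $\Phi(t,t')=\prod_{t\le i<t'}(1+\eta_i)$. Then $\log\Phi(t,t')$ lies between $0.999\sum\eta_i$ and $\sum\eta_i$. Solving (4) backward gives

$$y_t=\frac{y_{t'}}{\Phi(t,t')}-\sum_{t\le i<t'}\frac{\eta_i}{\Phi(t,i+1)}\big(\delta^5\gamma(r_i)\Psi(w_i)+O(\delta^7)\big).\tag{7}$$

The coefficients telescope: for any $t''\ge t$, those with $i\ge t''$ sum to at most $1/\Phi(t,t'')$.

**Step 1: The imbalance must oppose the push.** Apply (7) with $t=t_3$ and $t'=t_5$. The first term is $O(\delta^7)$, because $y_{t_5}$ is bounded and $\Phi(t_3,t_5)\ge e^{7h}$. The pushes of later cycles start at least $2h$ after $r_{t_3}$, so they contribute $O(\delta^6)$.

For $t_3\le i<t_4$ we have $\mu_i=1$. By (6), $w_i=w_{t_3}+O(\delta^2)$, and so $\Psi(w_i)=\Psi(w_{t_3})+O(\delta)$. Hence

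$$y_{t_3}=-\omega\delta^5\Psi(w_{t_3})+O(\delta^6),\qquad\omega=\sum_{t_3\le i<t_4}\frac{\eta_i\gamma(r_i)}{\Phi(t_3,i+1)}\in[c,1].$$

Since $\|\Psi(w_{t_3})\|\ge1/3$, we get $\|y_{t_3}\|\ge c\delta^5$. With $n=y_{t_3}/\|y_{t_3}\|$,

$$\Psi(w_{t_3})=-A\,n+O(\delta)\quad\text{for some }A>0.\tag{8}$$

**Step 2: Damping aligns $w$ with the imbalance.** There is no push on $[t_1,t_3)$, and $\Phi(t_1,t_3)=O(\delta^{-3/2})$. So (7) gives

$$y_t=\nu_tn+O(\delta^7),\qquad\nu_t\ge c\delta^{6.5}\qquad(t_1\le t\le t_3).$$

By (5), the error $30q_t-\xi$ contracts at rate $30$ from the start of the cycle. It is therefore $O(\delta^{15}+\delta^7)$ on $[t_1,t_3]$. On this interval,

$$z_t:=p_t-30q_t=\nu_tn+O(\delta^7).$$

In particular $z_t$ lies in the convex cone $\mathcal K=\{z:\langle z,n\rangle\ge0.9\|z\|\}$.

On $[t_1,t_3)$, equation (6) reads $w_{t+1}=\mu_tw_t+\eta_t\delta^5z_t$. On $[t_1,t_2)$ we have $\mu_t=1-30\eta_t$. In the resulting formula for $w_{t_2}$, the initial value $w_{t_1}$ contributes $O(\delta^{15})$. The vectors $\delta^5z_t$ have positive coefficients whose sum lies in $[1/60,1/30]$. Thus

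$$w_{t_2}=\nu n+O(\delta^{12}),\qquad\nu\ge c\delta^{11.5}.$$

For small $\delta$, this gives $w_{t_2}\in\mathcal K$ and $\langle w_{t_2},n\rangle\ge\delta^{12}$.

**Step 3: Amplification gives a contradiction.** Since $\mu_t>0$ and $z_t\in\mathcal K$, we have $w_t\in\mathcal K$ on $[t_2,t_3]$. The numbers $\zeta_t=\langle w_t,n\rangle$ satisfy $\zeta_{t+1}\ge\mu_t\zeta_t$. The rest of the damping phase, where $h+1\le r_t\le h+2$, reduces $\zeta_t$ by at most a constant factor.

After that $\alpha=0$. Whenever $\zeta_t\le1/2$, we have $\|w_t\|\le5/9$, so $\mu_t\ge1+20\eta_t\beta(r_t)$. If this held for the whole amplifying phase, $\zeta_t$ would grow by a factor of at least $e^{19(h-1)}$, which is impossible from a start of $c\delta^{12}$. So $\zeta_t$ exceeds $1/2$ during that phase.

From then until $t_3$, we have $\mu_t\ge0.9$ always, and $\mu_t\ge1$ whenever $\zeta_t\le1/2$. Hence $\zeta_{t_3}\ge0.45$. Lemma A.2(3) now gives $\langle\Psi(w_{t_3}),w_{t_3}\rangle\ge0.15$. But (8) shows that the same quantity is at most $O(\delta)$, a contradiction. ∎

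*Proof of Theorem 3.7.* Suppose an acceptable schedule has no iterate with $\|\Psi(w_t)\|<1/3$. By Lemma A.4, its weights change within each of $\lfloor E/(5\kappa H)\rfloor$ disjoint blocks of five cycles. Its number of stages is then at least

$$\frac E{5\kappa H}=\frac1{500\kappa^2H}\ge\frac{c_1N}h$$

for an absolute constant $c_1>0$. By Lemma A.2(2), every acceptable schedule with fewer than $c_1N/h$ stages has some $w_t$ in a trichromatic cell.

Take $M=\lceil C_1Q^2\rceil$, so that $h=O(\log Q)$. Suppose a method with budget $Q$ outputs such a schedule with probability $2/3$ on every instance. Given a Sperner coloring, we simulate the method on the instance above, replay its at most $Q$ steps, and inspect the cell of each $w_t$. By Lemma A.2(1), evaluating all objectives and gradients at one point takes $O(1)$ color queries.

We thus find a trichromatic cell with probability $2/3$ using $O(Q)$ queries, with a constant independent of $C_1$. For large $C_1$ this contradicts (F1). ∎

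For Remark 3.9, five cycles fit before $T_0$ when $\log Q\le cN$. If $\eta R\ge6H$, the first stage covers them, and the same reduction applies.

*Proof of Corollary 3.8.* Given a Sperner circuit with $M=2^k$, choose $N=\mathrm{poly}(k)$ so large that $N^\vartheta<c_1N/h$, where $h=O(k+\log N)$. We also take $N$ large enough for Theorem 3.5 to guarantee that the required schedule exists. Choose $\alpha,\beta,\gamma,\chi$ piecewise polynomial. The objectives and their gradients can then be evaluated to any number of bits in polynomial time.

A successful schedule with at most $N^\vartheta$ stages has some $w_t$ in a trichromatic cell. Each gradient step is $2$-Lipschitz, so replaying the $T$ listed steps with $O(T+h)$ bits of accuracy locates every $w_t$ to within one cell width. Checking the $O(1)$ nearby cells for each $t$ solves the Sperner instance. The claim follows from (F2). ∎

*Proof of Remark 3.10.* Use $\eta_t=1/L$ and choose weights with $\xi_t=-\nabla_p(\delta^2\chi V)(x_t)=O(\delta^2)$. This keeps $p_t=0$. At such a point, one backpropagation with uniform weights reveals $\xi_t$. The weights

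$$\lambda_{t,s}=\tfrac13+\tfrac23\langle e_s,\xi_t\rangle$$

are within $O(\delta^2)=O(N^{-2})$ of uniform, and $q_t=O(\delta^2)$.

The clock advances by at least $\epsilon/(4L)$ per step until $\rho_E'(\tau_t)\le\epsilon/2$. At that time $\|\nabla G(x_t,\lambda_t)\|\le\epsilon/2+O(\delta)\le\epsilon$, and $f_s(x_t)\le-1/100+O(\delta^2)<0$ for every $s$. So the schedule is successful. ∎
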